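# An Elementary Proof of Bounded Tracking Error for the Relaxed DFL-QP Unicycle Controller under a Speed Bound and a Deadlock Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tariq, Ali, and Akhtar relax dynamic feedback linearization (DFL) of the unicycle to a quadratic program (QP) that is feasible at zero velocity. Their main theorem asserts that the tracking error is uniformly ultimately bounded if the speed and the reference acceleration are bounded and the robot never enters a deadlock set. That theorem cannot be proved at full strength, because it is false: we give counterexamples for every choice of controller parameters. We prove a corrected theorem, in which the first two assumptions are kept and deadlock must be avoided by a fixed margin whenever the virtual input is large. The proof rests on one application of the second-derivative test. It uses no Lyapunov function and, unlike the original argument, applies to every slack penalty. The accompanying theorem on local Lipschitz continuity is recovered in full from a scalar formula for the controller.

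## I. INTRODUCTION

Wheeled robots often have to stop and reverse while following a reference. Dynamic feedback linearization (DFL) turns a unicycle into a double integrator, but it divides by the linear velocity and so breaks down during these maneuvers [1].

One remedy for such singularities is to give up exact inversion near them, as in the damped least-squares method for manipulators [2], [3]. A continuation method for transversal singularities is developed in [4]. For the unicycle, Tariq, Ali, and Akhtar [5] propose a quadratic program (QP) with a slack variable and an acceleration bias. They show that the feedback is locally Lipschitz [5, Thm. 1], and they state that the tracking error is uniformly ultimately bounded (UUB) [5, Thm. 3]. We know of no other proof or correction of the latter statement.

Relaxation can also create unwanted equilibria, as is well documented for barrier-function QPs [6], [7]. In [5] they are handled by assuming that the robot never enters a deadlock set. However, the Lyapunov estimate given there is valid only while the speed exceeds a fixed threshold, and the slack penalty is chosen in terms of that threshold. The supporting result [5, Lemma 2] only gives a positive speed shortly after each stop, with no uniform lower bound. It does not prevent the robot from approaching deadlock asymptotically.

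This leads to the following question: *Under what form of deadlock avoidance is the tracking error bounded, and how simply can this be proved?*

We do not prove [5, Thm. 3] as stated, since it is false. The contributions of this paper are:

1. a scalar formula for the controller, from which [5, Thm. 1] is immediate (Theorem 1);
2. an elementary proof of UUB for all controller parameters, assuming bounded speed, bounded reference acceleration, and a deadlock margin (Theorem 3);
3. counterexamples, for all controller parameters, under the original assumptions of [5] (Theorems 4 and 5).

The controller is due to [5]. Our proof maximizes a function minus a quadratic penalty, a standard device in maximum-principle arguments; see, e.g., [8]. No lemma or theorem of [5] is used.

## II. NOTATION AND BACKGROUND

### A. Notation

The Euclidean norm is $\|\cdot\|$. For a heading $\theta$, the body frame is
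$$\mathbf n_\parallel=[\cos\theta,\ \sin\theta]^\top,\qquad \mathbf n_\perp=[-\sin\theta,\ \cos\theta]^\top .$$
For $\mathbf z\in\mathbb R^2$, we write $z_\parallel=\mathbf n_\parallel^\top\mathbf z$ and $z_\perp=\mathbf n_\perp^\top\mathbf z$.

### B. Preliminaries

**Definition 1** (UUB [9]). A family of signals $\boldsymbol\xi:[t_0,\infty)\to\mathbb R^n$ is *UUB* if there is $b>0$ with the following property. For each $c>0$ there is $T\ge0$, independent of the signal and of $t_0\ge 0$, such that $\|\boldsymbol\xi(t_0)\|\le c$ implies $\|\boldsymbol\xi(t)\|\le b$ for all $t\ge t_0+T$.

Two standard facts are used in the remarks and examples, but not in the proof of Theorem 3.

**(F1)** If $k,k'>0$ and $\ddot u+k\dot u+k'u$ is bounded on a half-line $[t_0,\infty)$, then $u$ and $\dot u$ are bounded. Their upper limits in absolute value are at most a constant multiple of that bound. This follows from variation of constants.

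**(F2)** (Stable manifold theorem [10].) Suppose that the Jacobian of a smooth vector field at an equilibrium has exactly one eigenvalue with negative real part, counted with multiplicity. Then there is a $C^1$ curve through the equilibrium, tangent to the corresponding eigenvector, such that solutions starting on it near the equilibrium remain on it and converge to the equilibrium.

### C. Background on DFL for the Unicycle Robot

The extended unicycle has state $\mathbf x=(\mathbf y,\theta,v)\in\mathbb R^4$, input $\mathbf u=(\omega,a)$, and dynamics
$$\dot{\mathbf y}=v\,\mathbf n_\parallel,\qquad \dot\theta=\omega,\qquad \dot v=a. \tag{1}$$
Thus $\ddot{\mathbf y}=a\,\mathbf n_\parallel+v\omega\,\mathbf n_\perp$. Given $\mathbf y_{\rm ref}\in C^2([0,\infty);\mathbb R^2)$, let $r=(\mathbf y_{\rm ref},\dot{\mathbf y}_{\rm ref},\ddot{\mathbf y}_{\rm ref})$, $\mathbf e=\mathbf y-\mathbf y_{\rm ref}$, and $\boldsymbol\xi=(\mathbf e,\dot{\mathbf e})$. The virtual input is
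$$\boldsymbol\eta=\ddot{\mathbf y}_{\rm ref}-K_d\dot{\mathbf e}-K_p\mathbf e=s_\parallel\mathbf n_\parallel+s_\perp\mathbf n_\perp, \tag{2}$$
where $K_p=\operatorname{diag}(k_{p1},k_{p2})$ and $K_d=\operatorname{diag}(k_{d1},k_{d2})$ are positive definite, and the second equality defines $s_\parallel$ and $s_\perp$. Exact DFL imposes $\ddot{\mathbf y}=\boldsymbol\eta$, which is impossible when $v=0$ and $s_\perp\neq0$.

## III. PROBLEM FORMULATION

Fix $q_\omega,q_a,p,\epsilon_a,l>0$. These numbers and the gains $K_p,K_d$ are the *controller parameters*. With $\psi(s)=s^3/(s^2+l^2)$, the relaxed QP of [5] is
$$
\begin{aligned}
\min_{\mathbf u,\boldsymbol\delta\in\mathbb R^2}\quad&\tfrac12\big(q_\omega\omega^2+q_aa^2+p\|\boldsymbol\delta\|^2\big)-\epsilon_a\big(\psi(s_\parallel)+\psi(s_\perp)\big)a,\\
\text{s.t.}\quad&a\,\mathbf n_\parallel+v\omega\,\mathbf n_\perp=\boldsymbol\eta+\boldsymbol\delta .
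\end{aligned} \tag{3}
$$
Define
$$f(s_\parallel,s_\perp)=\frac{p\,s_\parallel+\epsilon_a\big(\psi(s_\parallel)+\psi(s_\perp)\big)}{p+q_a},\qquad g(v)=\frac{pv}{q_\omega+pv^2}.$$
The deadlock set of [5] is
$$\mathcal Z=\{(\mathbf x,r):\ v=0,\ \boldsymbol\eta\ne\mathbf 0,\ f(s_\parallel,s_\perp)=0\}.$$
The following three assumptions are those of [5]. Each is imposed at all times along a closed-loop solution.

**Assumption 1.** $|v|\le v_{\max}$ for a constant $v_{\max}>0$.

**Assumption 2.** $\|\ddot{\mathbf y}_{\rm ref}\|\le Y_{\max}$ for a constant $Y_{\max}>0$.

**Assumption 3.** $(\mathbf x,r)\notin\mathcal Z$. Equivalently,
$$\max\{|v|,|f(s_\parallel,s_\perp)|\}>0\quad\text{whenever }\|\boldsymbol\eta\|>0 .$$

The claim of [5, Thm. 3] is that $\boldsymbol\xi$ is UUB under Assumptions 1–3. We replace Assumption 3 by a uniform version, which is required only for large virtual inputs.

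**Assumption 3′** (Deadlock margin). There are constants $\mu,R>0$ such that
$$\max\{|v|,|f(s_\parallel,s_\perp)|\}\ge\mu\quad\text{whenever }\|\boldsymbol\eta\|>R .$$

*Remark 1.* Assumption 3′ allows stops and reversals, with $\mu$ arbitrarily small and $R$ arbitrarily large. It also excludes no solution whose error is bounded. Indeed, under Assumption 2 such a solution has bounded $\boldsymbol\eta$, so the condition holds vacuously for large $R$.

**Problem 1.** For the feedback defined by (3), show that

- **P1.1** the feedback is locally Lipschitz continuous, and
- **P1.2** the error $\boldsymbol\xi$ is UUB under Assumptions 1, 2, and 3′.

## IV. ANALYSIS OF THE DFL-QP CONTROLLER

We begin by solving the QP in the body frame.

**Theorem 1.** *The QP (3) has a unique minimizer, given by*
$$a^\star=f(s_\parallel,s_\perp),\qquad \omega^\star=g(v)s_\perp,\qquad \boldsymbol\delta^\star=(a^\star-s_\parallel)\mathbf n_\parallel+(v\omega^\star-s_\perp)\mathbf n_\perp. \tag{4}$$
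*It is smooth, and hence locally Lipschitz, in $(\mathbf x,r)\in\mathbb R^4\times\mathbb R^6$.*

*Proof.* The constraint gives $\|\boldsymbol\delta\|^2=(a-s_\parallel)^2+(v\omega-s_\perp)^2$. The cost is therefore a strictly convex quadratic in $a$ plus a strictly convex quadratic in $\omega$. Minimizing each gives (4), in which no denominator vanishes. ∎

This settles P1.1. The closed-loop system is
$$\dot{\mathbf y}=v\,\mathbf n_\parallel,\qquad\dot\theta=g(v)s_\perp,\qquad\dot v=f(s_\parallel,s_\perp). \tag{5}$$
Since $g$ is bounded and $|\psi(s)|\le|s|$, the right-hand side grows at most linearly in $\mathbf x$. Solutions are thus unique and exist for all $t\ge t_0$.

We turn to the tracking error. Fix a solution satisfying Assumptions 1, 2, and 3′. In this section, $O(X)$ denotes a scalar or vector of norm at most $CX$, where $C$ depends only on the controller parameters and on $v_{\max},Y_{\max},\mu,R$.

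The signal $\boldsymbol\eta$ need not be differentiable, so we use the $C^1$ signal
$$\mathbf z:=K_d\dot{\mathbf y}_{\rm ref}-K_p\mathbf e .$$
We have $\boldsymbol\eta-\mathbf z=\ddot{\mathbf y}_{\rm ref}-K_d\dot{\mathbf y}$ and $\dot{\mathbf z}-K_p\dot{\mathbf y}_{\rm ref}=K_d\ddot{\mathbf y}_{\rm ref}-K_p\dot{\mathbf y}$. Assumptions 1 and 2 then give
$$\boldsymbol\eta=\mathbf z+O(1),\qquad \dot{\mathbf z}=K_p\dot{\mathbf y}_{\rm ref}+O(1). \tag{6}$$
Since $|\psi(s)-s|\le l/2$, it follows that
$$\dot v=\alpha+O(1),\qquad\text{where }\alpha:=\beta_1z_\parallel+\beta_2z_\perp, \tag{7}$$
with $\beta_1=(p+\epsilon_a)/(p+q_a)$ and $\beta_2=\epsilon_a/(p+q_a)$. We differentiate $\alpha$, using $\dot{\mathbf n}_\parallel=\dot\theta\,\mathbf n_\perp$ and $\dot{\mathbf n}_\perp=-\dot\theta\,\mathbf n_\parallel$:
$$
\begin{aligned}
\dot\alpha&=g(v)\big(z_\perp+O(1)\big)(\beta_1z_\perp-\beta_2z_\parallel)+O(\|\dot{\mathbf z}\|)\\
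&=g(v)\big(\beta_1\|\mathbf z\|^2-\alpha z_\parallel+O(\|\mathbf z\|)\big)+O(\|\dot{\mathbf z}\|).
\end{aligned} \tag{8}
$$
The leading term $g(v)\beta_1\|\mathbf z\|^2$ has the sign of $v$. A peak of the speed should therefore limit the size of $\mathbf z$, and the next lemma makes this precise.

**Lemma 2.** *Under Assumptions 1, 2, and 3′, every interval $[t,t+4]$ with $t\ge t_0$ contains a time $\tau$ such that*
$$\|\mathbf z(\tau)\|^2=O\big(1+\|\dot{\mathbf z}(\tau)\|\big).$$

*Proof.* If $\|\boldsymbol\eta\|\le R$ somewhere in the interval, the claim follows from (6). Otherwise, there is $t_1\in[t+1,t+3]$ with $|v(t_1)|\ge\mu$. Indeed, if $|v|<\mu$ throughout $[t+1,t+3]$, then $|\dot v|\ge\mu$ there by Assumption 3′. The mean value theorem then gives $|v(t+3)-v(t+1)|\ge2\mu$, a contradiction.

Let $\sigma$ be the sign of $v(t_1)$, and set $w(s)=v(t_1)+\int_{t_1}^s\alpha$. By (7), there is a constant $h\in(0,1]$ with $1/h=O(1)$ such that $|w-v|\le\mu/2$ on $J=[t_1-h,t_1+h]$. Consider the $C^2$ function
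$$\Phi(s)=\sigma w(s)-v_{\max}\frac{(s-t_1)^2}{h^2},\qquad s\in J .$$
We have $\Phi(t_1)\ge\mu$, whereas $\Phi\le\mu/2$ at both endpoints by Assumption 1. Hence $\Phi$ attains its maximum at an interior point $\tau$. The relations $\Phi(\tau)\ge\mu$, $\dot\Phi(\tau)=0$, and $\ddot\Phi(\tau)\le0$ give, respectively,
$$\sigma v(\tau)\ge\frac\mu2,\qquad|\alpha(\tau)|\le\frac{2v_{\max}}h,\qquad\sigma\dot\alpha(\tau)\le\frac{2v_{\max}}{h^2}.$$
The first inequality implies
$$\sigma g(v(\tau))\ge g_0:=\frac{p\mu}{2(q_\omega+pv_{\max}^2)}>0 .$$
Multiply (8) at time $\tau$ by $\sigma$, insert the other two inequalities, and divide by $\sigma g(v(\tau))$. This yields $\beta_1\|\mathbf z\|^2=O(1+\|\mathbf z\|+\|\dot{\mathbf z}\|)$ at $\tau$. Young's inequality absorbs the term $\|\mathbf z\|$ into the left-hand side. ∎

Applying the lemma twice bounds the whole error state.

**Theorem 3.** *Fix any controller parameters and any $v_{\max},Y_{\max},\mu,R>0$. There is $b>0$, depending only on these data, such that every solution of (5) satisfying Assumptions 1, 2, and 3′ on $[t_0,\infty)$ obeys $\|\boldsymbol\xi(t)\|\le b$ for all $t\ge t_0$. In particular, $\boldsymbol\xi$ is UUB over these solutions.*

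*Proof.* Fix $t\ge t_0$ and let $N=1+\|\dot{\mathbf y}_{\rm ref}(t)\|$. By (6) and Assumption 2,
$$\dot{\mathbf z}(s)=K_p\dot{\mathbf y}_{\rm ref}(t)+O(1)=O(N),\qquad s\in[t,t+9]. \tag{9}$$
Lemma 2 provides $\tau_1\in[t,t+4]$ and $\tau_2\in[t+5,t+9]$ with $\mathbf z(\tau_i)=O(\sqrt N)$. Integrating (9) between these times gives
$$(\tau_2-\tau_1)K_p\dot{\mathbf y}_{\rm ref}(t)=\mathbf z(\tau_2)-\mathbf z(\tau_1)+O(1)=O(\sqrt N).$$
Since $\tau_2-\tau_1\ge1$, we obtain $N=O(\sqrt N)$, that is, $N=O(1)$. By (9) again, $\mathbf z(t)=\mathbf z(\tau_1)+O(1)=O(1)$. Hence $\mathbf e=K_p^{-1}(K_d\dot{\mathbf y}_{\rm ref}-\mathbf z)$ and $\dot{\mathbf e}=\dot{\mathbf y}-\dot{\mathbf y}_{\rm ref}$ are both $O(1)$ at time $t$. ∎

This settles P1.2.

*Remark 2.* The Lyapunov argument of [5] is valid when $|v|\ge v_{\min}>0$ from some time on and $p$ is sufficiently large. Theorem 3 covers that case for every $p>0$, by starting at that time and taking $\mu=v_{\min}$.

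It also recovers the decay of the ultimate bound with $p$ in that case. The proof involves $p$ only through $\beta_1$, $1/\beta_1$, $\beta_2$, and $1/g_0$, which are bounded for $p\ge1$. Thus, with the other data fixed, $\boldsymbol\eta$ is bounded uniformly in $p\ge1$, and (4) gives $\|\boldsymbol\delta^\star\|\le C/p$. Since $\ddot{\mathbf e}+K_d\dot{\mathbf e}+K_p\mathbf e=\boldsymbol\delta^\star$, (F1) yields $\limsup_{t\to\infty}\|\boldsymbol\xi(t)\|\le C'/p$. Here $C$ and $C'$ are independent of $p$.

*Remark 3.* As in [5], the speed bound and deadlock avoidance are hypotheses on the solution, and the unsaturated controller does not enforce them. This explains why Theorem 3 has no transient: a solution with $\|\boldsymbol\xi(t_0)\|>b$ must violate one of the assumptions at some time. We make no claim about the saturated controller.

## V. COUNTEREXAMPLES AND AN EXAMPLE

We use the following properties of $f$. Since $0\le\psi'\le9/8$, its partial derivatives $f_1,f_2$ are bounded, with $f_1\ge p/(p+q_a)$ and $f_2\ge0$. In particular, $f(\cdot,s_\perp)$ is an increasing diffeomorphism of $\mathbb R$ for each $s_\perp$.

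### A. Stationary Reference

The first counterexample uses a single reference for all parameters. Hence [5, Thm. 3] cannot be rescued by tuning $p$ to the reference.

**Theorem 4.** *Let $\mathbf y_{\rm ref}\equiv\mathbf 0$. For all controller parameters and all $v_{\max},b>0$, there is a solution of (5) satisfying Assumptions 1–3 with $\lim_{t\to\infty}\|\mathbf e(t)\|>b$. Thus $\boldsymbol\xi$ is not UUB under Assumptions 1–3.*

*Proof.* The system is smooth and autonomous, with $\boldsymbol\eta=-K_p\mathbf y-vK_d\mathbf n_\parallel$. Choose
$$S>\max\Big\{k_{p2}b,\ \sqrt{q_\omega k_{p1}/p}\Big\}.$$
Since $f(0,S)>0$, there is $S'<0$ with $f(S',S)=0$. The state
$$\mathbf y^\ast=-K_p^{-1}[S',\ S]^\top,\qquad\theta=v=0$$
is an equilibrium, and $\|\mathbf y^\ast\|\ge S/k_{p2}>b$. With $\tilde{\mathbf y}=\mathbf y-\mathbf y^\ast$ and $f_1,f_2$ evaluated at $(S',S)$, the linearization is
$$
\begin{aligned}
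&\dot{\tilde y}_1=v,\qquad\dot{\tilde y}_2=0,\qquad\dot\theta=(pS/q_\omega)\,v,\\
&\dot v=f_1\,(S\theta-k_{p1}\tilde y_1-k_{d1}v)-f_2\,(S'\theta+k_{p2}\tilde y_2).
\end{aligned}
$$
Its characteristic polynomial is $\lambda^2(\lambda^2+f_1k_{d1}\lambda-\Lambda)$, where
$$\Lambda=\frac{pS}{q_\omega}(f_1S-f_2S')-f_1k_{p1}\ \ge\ f_1\Big(\frac{pS^2}{q_\omega}-k_{p1}\Big)>0 .$$
Exactly one eigenvalue therefore has negative real part. Its eigenvector has a nonzero $v$-component, since otherwise the first three equations would force the whole eigenvector to vanish. Hence $v$ is a local coordinate on the curve given by (F2).

Take a nonconstant solution on this curve that converges to the equilibrium. By uniqueness it never reaches the equilibrium, so after a time shift it satisfies $0<|v(t)|\le v_{\max}$ for all $t\ge0$. Assumptions 1–3 hold, and $\|\mathbf e(t)\|\to\|\mathbf y^\ast\|>b$. ∎

### B. Receding Reference

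The original statement also fails if the bound is allowed to depend on the solution.

**Theorem 5.** *For all controller parameters and all $v_{\max}>0$, there are a smooth reference with bounded velocity and acceleration, and a solution of (5) satisfying Assumptions 1–3, such that $\|\boldsymbol\xi(t)\|\to\infty$.*

*Proof.* We prescribe the motion first and then construct the reference. For $t\ge0$, let $v(t)=v_{\max}\exp(-t)$ and $\hat s_\perp(t)=t$, and define the smooth function $\hat s_\parallel$ by
$$f(\hat s_\parallel,\hat s_\perp)=\dot v .$$
Its derivative $(\ddot v-f_2)/f_1$ is bounded. Define $\theta$ and $\mathbf y$ by $\dot\theta=g(v)\hat s_\perp$ and $\dot{\mathbf y}=v\,\mathbf n_\parallel$, with zero initial values, and put
$$\hat{\boldsymbol\eta}=\hat s_\parallel\mathbf n_\parallel+\hat s_\perp\mathbf n_\perp .$$
The functions $\hat s_\parallel$ and $\hat s_\perp$ have bounded derivatives, and $|\dot\theta|\le(p/q_\omega)v_{\max}\,t\exp(-t)$. Hence $\dot{\hat{\boldsymbol\eta}}$, $\dot{\mathbf y}$, and $\ddot{\mathbf y}$ are bounded.

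Let $\mathbf y_{\rm ref}$ be any solution of
$$\ddot{\mathbf y}_{\rm ref}+K_d\dot{\mathbf y}_{\rm ref}+K_p\mathbf y_{\rm ref}=\hat{\boldsymbol\eta}+K_d\dot{\mathbf y}+K_p\mathbf y. \tag{10}$$
The right-hand side has a bounded derivative. Differentiating (10) and applying (F1) to each component shows that $\dot{\mathbf y}_{\rm ref}$ and $\ddot{\mathbf y}_{\rm ref}$ are bounded.

By (2) and (10), $\boldsymbol\eta=\hat{\boldsymbol\eta}$, so $(\mathbf y,\theta,v)$ solves (5). Since $0<v\le v_{\max}$, Assumptions 1–3 hold. Finally, $\|\boldsymbol\eta(t)\|\ge t$ while $\ddot{\mathbf y}_{\rm ref}$ is bounded, so (2) forces $\|\boldsymbol\xi(t)\|\to\infty$. ∎

### C. Oscillating Line

The hypotheses of Theorem 3 can hold without a positive lower bound on the speed. Consider the reference $\mathbf y_{\rm ref}(t)=[A\sin(\pi t/t_s),\ 0]^\top$ used in the experiments of [5], and start the robot with $y_2=0$ and $\theta\in\{0,\pi\}$. At such states $s_\perp=0$, so $y_2$ and $\theta$ remain constant. Consequently,
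$$|f(s_\parallel,0)|\ge\frac{p}{p+q_a}\|\boldsymbol\eta\| ,$$
and Assumption 3′ holds with $R=1$ and $\mu=p/(p+q_a)$.

Moreover, $\ddot y_1-\beta_1\eta_1$ is bounded because $|\psi(s)-s|\le l/2$. Since $r$ is bounded, so is $\ddot y_1+\beta_1k_{d1}\dot y_1+\beta_1k_{p1}y_1$. By (F1), $y_1$ and $v$ are bounded, so Assumptions 1 and 2 hold for suitable constants. Because $y_1$ is bounded and $|\dot y_1|=|v|$, no bound $|v|\ge v_{\min}>0$ can hold for all large times.

## VI. CONCLUSION

The relaxed DFL-QP controller of [5] is smooth, but staying outside its deadlock set does not make the tracking error ultimately bounded, for any choice of parameters. If the speed and the reference acceleration are bounded and deadlock is avoided by a fixed margin at large virtual inputs, the error is uniformly bounded for every choice of parameters. The proof needs only the scalar form of the controller and the second-derivative test.
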